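\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbf E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sF}{\mathsf F}
\newcommand{\trn}{{\mathsf T}}

\begin{document}

\title{Exact Recurrent Neural Net Models of Polynomial Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which signals a finite continuous-time recurrent neural net with hyperbolic tangent activation can generate with no error at all. We show that every polynomial flow on a bounded semialgebraic set, invariant in both directions of time, is reproduced by a single net, exactly and for all time. This yields a necessary and sufficient condition for a signal to be the output of an unforced net. For instance, $\sin t$, $\cos(\sin t)$, and the motions of polynomial Hamiltonian systems on bounded energy levels are such outputs, while $e^{\sin t}$ is not. In particular, nets can have nonlinear entire outputs, the regularity called for in the jet-based learning bound of \citet{HRS}. We also show that, unless a net ignores its input, its response to almost every polynomial input of high degree fails to be entire.
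\end{abstract}

\section{Introduction}

We study exact modeling by continuous-time recurrent neural nets (RNNs) with $\tanh$ activation. The question comes from the risk bound of \citet{HRS}, who train such nets by matching Taylor polynomials at the initial time. One term in their bound is the Taylor remainder of the net's own response to a polynomial input, and they tie its decay to that response being an entire function. Can this ever happen, apart from affine outputs? An individual neuron cannot have a nonconstant entire firing rate, by Picard's theorem, since $\tanh$ omits the values $\pm1$, as long as its potential is entire too. So singularities must be present inside the net and invisible at the output. We will see that this can be arranged in great generality, and we will determine all the signals that an unforced net can produce.

Earlier work shows that RNNs approximate state-space models on finite horizons \citep{Sontag92,FN}, and on infinite horizons under stability assumptions \citep{HR}, with a size that depends on the tolerance. The closest exact results go in the opposite direction. \citet{DP} and \citet{GDHP} embed RNNs into rational and polynomial systems, and deduce necessary conditions for an input/output (i/o) map to have an RNN realization. For unforced nets, we identify the additional condition that is needed and prove that it is sufficient. Exact embeddings of polynomial dynamics are known for architectures that can multiply state variables, including nets with product units \citep{TR}, Lotka--Volterra systems \citep{Brenig}, and the Euler equations on high-dimensional manifolds \citep{Tao,TdL}. The statement of our first theorem is modeled on that of \citet{TdL}. A $\tanh$ net has no product units, and we know of no earlier theorem of this kind for it.

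Section~\ref{sec:problem} sets up the problem and exhibits a four-neuron net whose output is $\sin t$. Section~\ref{sec:results} states the results and some questions that remain open. The technical lemmas are in Section~\ref{sec:lemmas}, and the theorems are proved in Sections~\ref{sec:pf_sphere}--\ref{sec:pf_entire}.

\section{Problem formulation}\label{sec:problem}

An RNN with $n$ neurons, weights $\Sigma=(A,b,c)$, and initial state $\xi\in\R^n$ is the system
\begin{equation}\label{eq:RNN}
\dot x=\sigma^{(n)}(Ax+bu),\qquad y=c^\trn x,\qquad x(0)=\xi,
\end{equation}
where $A\in\R^{n\times n}$, $b,c\in\R^n$, and $\sigma^{(n)}$ applies $\tanh$ to each coordinate. We write $\sF_{\Sigma,\xi}$ for its i/o map on $C([0,T])$. The output for $u\equiv0$ is the \emph{free response}, and $\cO$ denotes the set of free responses of all nets. They are real-analytic on $\R$, so matching an analytic signal on $[0,T]$ is the same as matching it for all time. Our problem is to describe $\cO$.

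For $u\equiv0$, the \emph{potentials} $z:=Ax$ and the \emph{rates} $w:=\sigma^{(n)}(z)$ satisfy
\begin{equation}\label{eq:zw}
\dot z=A\sigma^{(n)}(z),\qquad \dot w_i=(1-w_i^2)(Aw)_i .
\end{equation}
We will compare nets with polynomial systems $\dot p=f(p)$ on $\R^d$, writing $L_f$ for the Lie derivative along $f$. A set $K\subset\R^d$ is \emph{invariant} if every solution that starts in $K$ exists and stays in $K$ for all $t\in\R$, positive and negative. We call $(f,K)$ a \emph{bounded polynomial flow} if $K$ is bounded, invariant, and semialgebraic, i.e., a finite Boolean combination of sets given by polynomial inequalities. Examples include:
\begin{itemize}
\item polynomial vector fields tangent to the unit sphere $\Sph\subset\R^d$;
\item trigonometric polynomial vector fields on tori, such as networks of Kuramoto oscillators, written in the coordinates $(\cos\theta_i,\sin\theta_i)$;
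\item polynomial Hamiltonian systems on bounded components of energy levels;
\item the rate equation in \eqref{eq:zw} on the cube $[-1,1]^n$.
\end{itemize}

To see the difficulty in realizing such a flow, suppose we want a neuron whose rate is a given polynomial $q(p)$. Its potential must be $\frac12\log\frac{1+q}{1-q}$. By \eqref{eq:zw}, other neurons then have to supply $L_fq/(1-q^2)$ as a linear combination of their rates. Their potentials introduce further denominators, and there is no evident reason for the process to stop.

Here is a case where it does. Consider the net
\begin{gather*}
\dot x_1=\tanh z_1,\quad \dot x_2=\tanh 3z_1,\quad \dot x_3=\tanh z_2,\quad \dot x_4=\tanh 3z_2,\\
z_1:=\tfrac18(9x_4-3x_3),\qquad z_2:=\tfrac18(3x_1-9x_2).
\end{gather*}
With $s_i:=\tanh z_i$, the triple-angle formula gives
\[
\dot s_1=\frac{3(1-s_1^2)}{1+3s_2^2}\,s_2,\qquad \dot s_2=-\frac{3(1-s_2^2)}{1+3s_1^2}\,s_1 .
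\]
Both fractions equal $1$ on the circle $s_1^2+s_2^2=2/3$. Hence the initial state $\xi=(\frac83\operatorname{artanh}\sqrt{2/3},0,0,0)$ gives $x_3(t)=\sqrt{2/3}\,\sin t$.

\section{Exact realization and its limits}\label{sec:results}

\paragraph{Flows on spheres.} Our main construction produces one finite population of neurons that serves all vector fields of a given degree on a sphere. Only the connection matrix depends on the vector field.

\begin{theorem}\label{thm:sphere}
For all $d\ge2$ and $m\ge1$, there are an integer $n$ and a real-analytic embedding $\zeta:\Sph\to\R^n$ of the unit sphere of $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] Every polynomial of degree at most $m$ agrees on $\Sph$ with a linear combination of $\tanh\zeta_1,\dots,\tanh\zeta_n$.
\item[(b)] For every polynomial vector field $f$ of degree at most $m$ tangent to $\Sph$, there is a matrix $A$ with $L_f\zeta=A\sigma^{(n)}(\zeta)$ on $\Sph$.
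\end{enumerate}
\end{theorem}

Thus $\zeta(\Sph)$ is an invariant manifold of $\dot z=A\sigma^{(n)}(z)$, and the dynamics on it are analytically conjugate to those of $f$, with no change of time.

\paragraph{The set of free responses.} The sphere turns out to be a universal case, and this leads to a complete description of $\cO$.

\begin{theorem}\label{thm:main}
The following statements hold for unforced nets.
\begin{enumerate}
\item[(a)] Let $(f,K)$ be a bounded polynomial flow and $h$ a polynomial map on $\R^d$. There are matrices $A,C,C'$ such that, for every trajectory $p$ in $K$, some solution of $\dot x=\sigma^{(n)}(Ax)$ satisfies
\[
h(p(t))=Cx(t)=C'w(t)\qquad\text{for all }t\in\R .
\]
The potentials of these solutions are uniformly bounded.
\item[(b)] A differentiable function $y:\R\to\R$ belongs to $\cO$ if and only if $\dot y(t)=h(p(t))$ for some polynomial $h$ and some trajectory $p$ of a bounded polynomial flow.
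\item[(c)] A solution $p:\R\to\R^d$ of a polynomial system is a linear function of the rates of some net if and only if it lies in a bounded invariant semialgebraic set of that system.
\end{enumerate}
\end{theorem}

In particular, $\cO$ contains all finite sums of sinusoids, the entire function $\cos(\sin t)$ (take $\dot\theta_1=1$, $\dot\theta_2=\cos\theta_1$), and the coordinates of all the flows listed in Section~\ref{sec:problem}, chaotic or not. For an arbitrary polynomial $f$, the ball $|p|\le r$ is invariant for $(r^2-|p|^2)f(p)$. So one net traces all the orbits of $f$ inside this ball exactly, although at a different speed.

The theorem also gives closure properties that are not apparent from \eqref{eq:RNN}. Taking products of flows shows that $\{\dot y:y\in\cO\}$ is an algebra closed under differentiation. Thus a product of two rates is always a linear combination of the rates of another net. Moreover, $\cO$ is closed under composition: if $\dot y_i=h_i(p_i)$ for flows $(f_i,K_i)$, then $y_1\circ y_2$ arises from the flow $\dot q=h_2(p_2)f_1(q)$, $\dot p_2=f_2(p_2)$ on $K_1\times K_2$.

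\paragraph{Signals that no net generates.} It is not enough for a signal to come from a bounded solution of a polynomial system, or even from a periodic one.

\begin{theorem}\label{thm:no}
The function $e^{\sin t}$ is not in $\cO$. The first coordinate of a solution of the Lorenz system
\[
\dot p_1=\alpha(p_2-p_1),\quad \dot p_2=p_1(\rho-p_3)-p_2,\quad \dot p_3=p_1p_2-\beta p_3\qquad(\alpha,\beta,\rho>0)
\]
is not in $\cO$ unless that solution lies on an algebraic surface.
\end{theorem}

Both signals are outputs of polynomial systems, so they meet the necessary condition of \citet{DP}.

\paragraph{Polynomial inputs.} We now return to the setting of \citet{HRS}. Although nonlinear entire responses exist, they are exceptional for every net that uses its input.

\begin{theorem}\label{thm:entire}
Suppose that $\sF_{\Sigma,\xi}$ is not a constant map. Then, for all sufficiently large $m$, the polynomials $u$ of degree at most $m$ for which $\sF_{\Sigma,\xi}u$ extends to an entire function form a Lebesgue null set in $\R^{m+1}$.
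\end{theorem}

No genericity assumption is made on the weights. The inputs in the remainder term of \citet{HRS} are Bernstein polynomials, whose coefficients are an invertible linear function of samples of the original input. If those samples have a joint density and the degree is large, the response of such a net therefore has a finite radius of convergence almost surely. This does not by itself bound the remainder from below on a short interval.

Several questions remain. The number of neurons in Theorem~\ref{thm:sphere} comes from counting lattice points in a space of polynomials and is very large; we do not know whether it can be polynomial in $d$ for fixed $m$. We make no claim that $\zeta(\Sph)$ attracts nearby trajectories, and it would be interesting to arrange this. Finally, Theorem~\ref{thm:main} concerns free responses, and we do not characterize the i/o maps of nets with arbitrary inputs.

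\section{Proofs}

\subsection{Technical lemmas}\label{sec:lemmas}

Theorem~\ref{thm:sphere} uses only the first three lemmas, which are elementary. Fix $d\ge2$. Let $\cP_D$ be the space of restrictions to $\Sph$ of polynomials of degree at most $D$, and let $\cP_D^0$ consist of those with mean zero under the uniform distribution.

\begin{lemma}\label{lm:span}
For every $D\ge1$ and every nonempty open $U\subset\Sph$, the functions $p\mapsto(2+\omega^\trn p)^D$ with $\omega\in U\cap\Q^d$ span $\cP_D$.
\end{lemma}

\begin{proof}
Suppose a linear functional $\nu$ on $\cP_D$ annihilates them. By the multinomial theorem,
\[
G(\omega):=\nu\big((2+\omega^\trn p)^D\big)=\sum_{|\alpha|\le D}\gamma_\alpha\,\nu(p^\alpha)\,\omega^\alpha
\]
with all $\gamma_\alpha>0$. Rational points are dense in $\Sph$, so $G$ vanishes on $U$, and then on $\Sph$ by analyticity. Thus $G$ is the zero element of $\cP_D$. Applying $\nu$ to it gives $\sum_\alpha\gamma_\alpha\nu(p^\alpha)^2=0$, so $\nu=0$.
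\end{proof}

The mean $\lambda_D$ of $(2+\omega^\trn p)^D$ over $p\in\Sph$ does not depend on $\omega\in\Sph$. It is rational, because the moments of the uniform distribution are. Define
\[
\varphi_\omega(p):=\frac{(2+\omega^\trn p)^D}{\lambda_D},\qquad \psi_\omega:=\varphi_\omega-1,\qquad \cC:=\operatorname{conv}\{\psi_\omega:\omega\in\Sph\}\subset\cP^0_D .
\]
The set $\cC$ is compact, and every function in $1+\cC$ is positive on $\Sph$. The next lemma is a simple relative of the representations of positive polynomials by products or powers of linear functions \citep{Handelman,Reznick}.

\begin{lemma}\label{lm:norm}
For all sufficiently large $D$, there is a Euclidean norm $\|\cdot\|$ on $\cP_D^0$ such that $\|v^\trn p\|=2|v|$ for all $v\in\R^d$, and whose closed unit ball $\cB$ lies in the interior of $\cC$.
\end{lemma}

\begin{proof}
Let $\E$ denote expectation over a uniform $\omega\in\Sph$. By symmetry, $\E\psi_\omega=0$. A linear functional that is nonnegative on $\cC$ therefore vanishes on every $\psi_\omega$, and these span $\cP_D^0$ by Lemma~\ref{lm:span}. Hence $0$ is interior to $\cC$.

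By rotation invariance,
\[
\E[\omega\,\varphi_\omega(p)]=\kappa_D\,p,\qquad \kappa_D:=\frac{\E[\omega_1(2+\omega_1)^D]}{\E[(2+\omega_1)^D]} .
\]
As $D\to\infty$, the weight $(2+\omega_1)^D$ concentrates at $\omega_1=1$, so $\kappa_D\to1$. For $|v|\le1$, the function $1+v^\trn\omega$ is a probability density, and thus
\[
\kappa_D\,v^\trn p=\E[(1+v^\trn\omega)\psi_\omega]\in\cC .
\]
Once $\kappa_D>1/2$, the compact set $\{v^\trn p:|v|\le1/2\}$ lies in the interior of $\cC$. Write $q\in\cP_D^0$ as $v^\trn p+q'$, with $q'$ orthogonal in $L^2(\Sph)$ to the linear functions. The norm $\|q\|^2:=4|v|^2+\eta^{-2}\|q'\|_{L^2}^2$ has the required properties for small $\eta>0$.
\end{proof}

\begin{lemma}\label{lm:step}
For $D$ and $\cB$ as in Lemma~\ref{lm:norm}, there are a finite set $\Omega\subset\Sph\cap\Q^d$ and a number $s_0>0$ such that, for all $q\in\cB$ and $0<s\le s_0$,
\[
\operatorname{span}\big\{\varphi_\omega^2:\ \omega\in\Omega,\ q+s(q-\psi_\omega)\in\cB\big\}=\cP_{2D}.
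\]
\end{lemma}

\begin{proof}
Fix $q_0\in\cB$. We claim that
\begin{equation}\label{eq:inward}
\|q_0+s_1(q_0-\psi_\omega)\|<1
\end{equation}
for some $s_1>0$ and $\omega\in\Sph$. This is clear if $\|q_0\|<1$. If $\|q_0\|=1$, then $(1+\varepsilon)q_0\in\cC$ for some $\varepsilon>0$, so $\langle q_0,\psi_\omega\rangle>1$ for some $\omega$. The square of the left side of \eqref{eq:inward} then has negative derivative at $s_1=0$, which proves the claim.

For this $s_1$, the set of $\omega$ satisfying \eqref{eq:inward} is open. By Lemma~\ref{lm:span} in degree $2D$, it contains finitely many rational points whose functions $\varphi_\omega^2$ span $\cP_{2D}$. For these points, \eqref{eq:inward} persists when $q_0$ is replaced by a nearby $q\in\cB$. By convexity, $q+s(q-\psi_\omega)\in\cB$ for all such $q$ and all $0<s\le s_1$. Now cover $\cB$ by finitely many of these neighborhoods, and take the union of the finite sets and the least $s_1$.
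\end{proof}

The next two lemmas reduce bounded polynomial flows to spheres. We say that a flow $(g,K')$ \emph{covers} $(f,K)$ if there is a polynomial map $\pi$ such that every trajectory in $K$ has the form $\pi(q(t))$ for a trajectory $q$ in $K'$. This relation is transitive. We call a bounded polynomial flow $(f,K)$ \emph{algebraic} if $K$ is a compact and relatively open subset of a real algebraic set.

\begin{lemma}\label{lm:tosphere}
Every algebraic flow is covered by a polynomial flow on a unit sphere of positive dimension.
\end{lemma}

\begin{proof}
Let $K$ be compact and open in the real algebraic set $X$, and choose $r$ with $K\subset\{|p|<r\}$. On $X\cap\{|p|\le2r\}$, approximate the continuous function $4\cdot\mathbf 1_K-2$ within $1$ by a polynomial. Subtracting $(|p|/r)^{2j}$ for large $j$ gives a polynomial $e$ that is positive on $K$ and negative on $X\setminus K$. The real algebraic set $\{(p,v):p\in X,\ v^2e(p)=1\}$ is compact and projects onto $K$. It is invariant for
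\[
\dot p=f(p),\qquad \dot v=-\tfrac12v^3L_fe(p).
\]
We may therefore assume that $K$ itself is a compact real algebraic subset of $\R^d$, with $d\ge2$.

By the theorem of \citet{Schmudgen}, a polynomial that is positive on a compact real algebraic set agrees there with a sum of squares of polynomials. So, for large $r$, there is a polynomial map $s$ with $r^2-|p|^2=|s(p)|^2$ on $K$. The map $\iota(p):=(p,s(p))/r$ sends $K$ into a unit sphere and has a linear left inverse $\pi$. Put
\[
g_0(q):=(L_f\iota)(\pi q),\qquad g(q):=g_0(q)-(q^\trn g_0(q))\,q .
\]
Then $g$ is tangent to the sphere. For a trajectory $p$ in $K$, the curve $q=\iota(p)$ satisfies $\dot q=g_0(q)$ and $q^\trn\dot q=0$. Hence $\dot q=g(q)$.
\end{proof}

Call an ideal $I$ \emph{stable} if $L_fI\subset I$. We use three standard facts. The ideal of a union of trajectories is stable. In characteristic zero, the minimal primes over a stable ideal are stable \citep{Seidenberg}. A solution that meets the zero set of a stable ideal remains in it for as long as it exists, since a vector of generators satisfies a homogeneous linear differential equation along the solution.

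We also need functorial resolution of singularities, in the following form \citep[Thm.~1.1.11]{Temkin}. For a quasi-excellent noetherian scheme $\cX$ of characteristic zero and a closed subscheme $\cY$, there is a sequence of blow-ups $\cX'\to\cX$, with centers over $\cY\cup\cX_{\rm sing}$, such that $\cX'$ is regular and the preimage of $\cY$ is supported on a strict normal crossings divisor. The construction commutes with pullback by regular morphisms.

Finally, a \emph{regular function} on a real algebraic set is a quotient of polynomials whose denominator has no zero there. This property is Zariski-local, and real projective space is biregularly isomorphic to a real algebraic subset of a Euclidean space \citep[Secs.~3.2 and 3.4]{BCR}.

\begin{lemma}\label{lm:algebraic}
Every bounded polynomial flow $(f,K)$ is covered by an algebraic flow.
\end{lemma}

\begin{proof}
We use induction on $\dim K$, the empty case being trivial. If two invariant sets are covered by algebraic flows, then so is their union: place the two flows in parallel hyperplanes of one space, and interpolate the vector fields and the maps linearly in the remaining coordinate. Taking the closure of $K$, and intersecting it with the irreducible components of its Zariski closure, we may thus assume that $K$ is compact with irreducible Zariski closure $X$.

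Let $R$ be the ring of polynomial functions on $X$, on which $L_f$ acts as a derivation. The boundary $\partial K$ of $K$ relative to $X$ is invariant and semialgebraic, of dimension less than $\dim X=\dim K$. Its ideal $J\subset R$ is therefore stable and nonzero. Let $Y\subset X$ be the zero set of $J$. The plan is to make $Y$ a normal crossings divisor and then to separate the sides of each component by adjoining a square root, as in a doubled real oriented blow-up.

\emph{Step 1: resolution.} Apply the resolution theorem to $\cX=\operatorname{Spec}R$ and the subscheme defined by $J$. We obtain a projective birational morphism $\pi:\cX'\to\cX$ and a strict normal crossings divisor with components $E_j$.

The derivation $L_f$ lifts to $\cX'$. Indeed, the ring $R[[\tau]]$ is excellent, the map $R\to R[[\tau]]$ is regular, and the automorphism $e^{\tau L_f}$ of $R[[\tau]]$ preserves $JR[[\tau]]$. By functoriality, this automorphism lifts to $\cX'\times_\cX\operatorname{Spec}R[[\tau]]$. Modulo $\tau$ the lift is the identity, since $\pi$ is birational. Modulo $\tau^2$ it is thus $\mathrm{id}+\tau V$ for a vector field $V$ lifting $f$. As $V$ preserves the pullback of $J$, it preserves the ideal of each $E_j$.

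The real points of $\cX'$ form a nonsingular algebraic subset $X'$ of $\R^d\times\mathbb P^N(\R)$ for some $N$. We regard $X'$ as a real algebraic subset of a Euclidean space, so that $V$ is regular and $\pi:X'\to X$ is a proper coordinate projection. Put
\[
U:=X'\setminus\textstyle\bigcup_jE_j=\pi^{-1}(X\setminus Y),\qquad U_K:=U\cap\pi^{-1}(K).
\]
Since $\partial K\subset Y$, the set $U_K$ is a union of connected components of $U$. It is invariant for $V$, because $V$ is tangent to each $E_j$ and $\pi^{-1}(K)$ is compact.

\emph{Step 2: square roots.} For each $j$, choose a vector $g_j$ of regular functions on $X'$ that generate the ideal of $E_j$ at every real point. One can take homogeneous generators of a common large even degree and divide them by a power of the sum of squares of the projective coordinates. Zariski-locally, $g_j=t_je_j$, where $t_j$ is a local equation of $E_j$ and $e_j$ is a regular nonvanishing vector. Since $t_j$ divides $Vt_j$, the matrices
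\[
\Pi_j:=\frac{g_jg_j^\trn}{|g_j|^2},\qquad G_j:=\frac{(Vg_j)\,g_j^\trn}{|g_j|^2}
\]
extend regularly to $X'$, and $Vg_j=G_jg_j$. Consider the real algebraic set
\[
Z:=\big\{(q,(v_j,s_j)_j):\ q\in X',\ \ v_jv_j^\trn=\Pi_j(q),\ \ g_j(q)=s_j^2v_j\ \text{ for all }j\big\}.
\]
Locally on $Z$, these equations read
\begin{equation}\label{eq:local}
v_j=\varepsilon_j\,e_j/|e_j|,\qquad s_j^2=\varepsilon_j\,t_j\,|e_j|,
\end{equation}
with constant signs $\varepsilon_j$. The projection $Z\to X'$ is proper and onto. At any point of $X'$, those $t_j$ that vanish form part of a system of analytic coordinates. So \eqref{eq:local} shows that the preimage $Z_U$ of $U$ is dense in $Z$. It also shows that each point of $Z$ has a neighborhood whose intersection with $Z_U$ projects into a single coordinate orthant, and hence into a single component of $U$. Consequently, the closure $Z_K$ of the preimage of $U_K$ is open in $Z$. It is compact by properness.

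\emph{Step 3: the covering flow.} Over $U$ we have $v_j=g_j/|g_j|$ and $s_j=\pm|g_j|^{1/2}$. The lifts of the trajectories in $U_K$ therefore satisfy
\[
\dot q=V(q),\qquad \dot v_j=G_jv_j-(v_j^\trn G_jv_j)v_j,\qquad \dot s_j=\tfrac12(v_j^\trn G_jv_j)s_j .
\]
This vector field is regular on $Z$, and $Z_K$ is invariant for it by continuity. Adjoining the reciprocal of a common denominator as a new coordinate makes it polynomial. We obtain an algebraic flow whose projection to $X$ sends trajectories to trajectories. Its image $K_0\subset K$ is invariant and semialgebraic, and it contains every point of $K$ outside $Y\cup\cX_{\rm sing}$. Hence $K\setminus K_0$ is a bounded invariant semialgebraic set of smaller dimension, and the induction hypothesis applies to it.
\end{proof}

The last lemma is the source of all our necessary conditions.

\begin{lemma}\label{lm:hull}
Let $p:\R\to\R^d$ solve a polynomial system $\dot p=f(p)$. Suppose $h(p(t))=C'w(t)$, where $h$ is a polynomial map and $w$ is the vector of rates of an unforced net. Then there is a semialgebraic set $K$, containing the trajectory and contained in its Zariski closure, such that no solution of $\dot p=f(p)$ leaves $K$ in either direction of time, and $L_f^jh$ is bounded on $K$ for each $j\ge0$.
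\end{lemma}

\begin{proof}
The pair $(p,w)$ solves the product of $\dot p=f(p)$ and the rate equation in \eqref{eq:zw}. Let $I$ be the ideal of polynomials in $(p,w)$ that vanish along this solution, and let $X$ be its zero set. Let $K$ be the projection of $X\cap(\R^d\times[-1,1]^n)$ to $\R^d$. It is semialgebraic by the Tarski--Seidenberg theorem, and it satisfies both inclusions. Since $I$ is stable and the cube is invariant for the rate equation, no solution leaves $K$. Differentiating the relation $h(p)=C'w$ shows that each $L_f^jh(p)$ agrees on $X$ with a polynomial in $w$, and such a polynomial is bounded on the cube.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sphere}}\label{sec:pf_sphere}

Fix $D\ge m$ large enough for Lemma~\ref{lm:norm}, and take $\Omega$ and $s_0$ from Lemma~\ref{lm:step}.

\paragraph{A finite set of denominators.} Let $\Lambda\subset\cP_D^0$ be the additive group generated by the functions $\psi_\omega$ and $\omega^\trn p$ with $\omega\in\Omega$. The monomials of degree at most $D$ that have degree at most one in $p_d$ form a basis of $\cP_D$. Our finitely many generators have rational coordinates in this basis, so $\Lambda$ is discrete. Choose an integer $H$ with
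\begin{equation}\label{eq:H}
\frac H2-2\ \ge\ \max\Big\{1,\ \frac2{s_0},\ \max_{\omega\in\Omega}\|\psi_\omega\|\Big\},
\end{equation}
and define
\[
\cS:=\big\{r+a:\ r\in\{1,\dots,H\},\ a\in\Lambda,\ \|a\|\le r\big\}\subset\cP_D .
\]
This set is finite, and its elements are positive on $\Sph$ because $\cB\subset\cC$. It contains $1$, and it contains $2+\omega^\trn p$ and $H\pm\psi_\omega$ for all $\omega\in\Omega$.

The potentials and the rates of our neurons will be drawn from the spaces
\[
\cZ:=\operatorname{span}\big(\{1\}\cup\{\log P:P\in\cS\}\big),\qquad \cW:=\operatorname{span}\{\tanh z:z\in\cZ\}.
\]
Although $\varphi_\omega$ need not lie in $\cS$, it is a constant multiple of a power of an element of $\cS$. Hence $\log\varphi_\omega\in\cZ$ for $\omega\in\Omega$. The space $\cW$ contains the constants, and whenever $\log Q,\log Q'\in\cZ$, we have
\begin{equation}\label{eq:ratio}
\frac{Q}{Q+Q'}=\frac12+\frac12\tanh\Big(\frac12\log\frac Q{Q'}\Big)\in\cW .
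\end{equation}
Taking $Q,Q'=H\pm\psi_\omega$ shows that $\varphi_\omega\in\cW$ for all $\omega\in\Omega$.

\paragraph{No new denominators are needed.} We claim that
\begin{equation}\label{eq:closure}
N/P\in\cW\qquad\text{for all }N\in\cP_{2D}\text{ and }P\in\cS .
\end{equation}
Let $P=r+a$. After multiplying $P$ by a power of two, we may assume that $H/2<r\le H$. Put $\rho:=r-2$ and apply Lemma~\ref{lm:step} with $q=a/r$ and $s=2/\rho$, which is at most $s_0$ by \eqref{eq:H}. Since
\[
q+s(q-\psi_\omega)=\frac{a-2\psi_\omega}{\rho},
\]
it suffices to prove that $\varphi_\omega^2/P\in\cW$ for each $\omega\in\Omega$ with $\|a-2\psi_\omega\|\le\rho$.

Fix such an $\omega$ and drop the subscript. The three functions
\begin{align*}
P_1&:=P-2\varphi=\rho+(a-2\psi),\\
P_2&:=2\rho-P_1=\rho-(a-2\psi),\\
P_3&:=\rho+\varphi=(\rho+1)+\psi
\end{align*}
belong to $\cS$, the last one by \eqref{eq:H}. They satisfy
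\[
2\varphi+P_1=P,\qquad \varphi P_2+P_1P_3=\rho P .
\]
(The second identity is a form of Ptolemy's relation for four points on a line.) The logarithm of each term on the left-hand sides lies in $\cZ$. By \eqref{eq:ratio}, both $\varphi/P$ and $\varphi P_2/P$ are in $\cW$. Since $P_2=2\rho-P+2\varphi$, we conclude that
\[
\frac{2\varphi^2}{P}=\frac{\varphi P_2}{P}-2\rho\,\frac{\varphi}{P}+\varphi\ \in\ \cW ,
\]
which proves \eqref{eq:closure}.

\paragraph{The net.} Let $\cW_0$ be the span of all the functions $N/P$ in \eqref{eq:closure}. It is a finite-dimensional subspace of $\cW$, so there are $\zeta_1,\dots,\zeta_n\in\cZ$ with
\[
\cW_0\subset\operatorname{span}\{\tanh\zeta_1,\dots,\tanh\zeta_n\}.
\]
Taking $P=1$ gives (a). In particular, the coordinates of $p$ are linear combinations of the $\tanh\zeta_i$, so $\zeta$ has an analytic left inverse and is an embedding.

If $f$ is as in (b) and $P\in\cS$, then $L_fP\in\cP_{D+m-1}\subset\cP_{2D}$. Hence $L_f\log P=(L_fP)/P\in\cW_0$, and so $L_f\cZ\subset\cW_0$. Each $L_f\zeta_i$ is therefore of the form $\sum_jA_{ij}\tanh\zeta_j$, which is (b). \qed

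\subsection{Proof of Theorem~\ref{thm:main}}

(a) By Lemmas~\ref{lm:tosphere} and \ref{lm:algebraic}, the flow $(f,K)$ is covered by a polynomial flow $(g,\Sph)$ on a sphere, through a polynomial map $\pi$. Apply Theorem~\ref{thm:sphere} with $m$ at least the degrees of $g$, $h\circ\pi$, and $L_g(h\circ\pi)$. We obtain $\zeta:\Sph\to\R^{n_0}$ and matrices $A_0,C_0,C_1$ such that
\[
L_g\zeta=A_0\sigma^{(n_0)}(\zeta),\qquad h\circ\pi=C_0\sigma^{(n_0)}(\zeta),\qquad L_g(h\circ\pi)=C_1\sigma^{(n_0)}(\zeta).
\]
Consider the system with three blocks of states
\[
\dot x^1=\sigma^{(n_0)}(A_0x^1+x^2),\qquad \dot x^2=0,\qquad \dot x^3=0 .
\]
It is an unforced net, with zero rows of $A$ for the last two blocks. Given a trajectory $p=\pi(q)$, start it at $x^1=0$, $x^2=\zeta(q(0))$, and $x^3=h(p(0))$. Both $A_0x^1+x^2$ and $\zeta(q)$ solve $\dot z=A_0\sigma^{(n_0)}(z)$ with the same initial value, so they coincide. The nonzero block of potentials thus stays in the compact set $\zeta(\Sph)$, and
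\[
h(p(t))=C_0\dot x^1(t)=C_1x^1(t)+x^3(t).
\]
Since $\dot x^1$ is a block of the rates, this proves (a).

(b) If $y\in\cO$, then $\dot y=c^\trn w$, and $w$ is a trajectory of the rate equation on the cube. Conversely, if $\dot y=h(p)$, then (a) gives $\dot y=C'w=C'\dot x$. So $y-C'x$ is a constant, which one more neuron with zero weights can supply.

(c) Sufficiency is (a) with $h$ the identity. For necessity, apply Lemma~\ref{lm:hull} with $h$ the identity. The resulting set $K$ is bounded and no solution leaves it, so its solutions exist for all time and it is invariant. \qed

\subsection{Proof of Theorem~\ref{thm:no}}

The function $e^{\sin t}$ is the $q$-coordinate of a solution of $\dot\theta=1$, $\dot q=q\cos\theta$. This system is polynomial in $(\cos\theta,\sin\theta,q)$, and all its solutions are global. Suppose $e^{\sin t}\in\cO$, and apply Lemma~\ref{lm:hull} with $h=q\cos\theta$. We obtain an invariant semialgebraic subset $K$ of the cylinder on which $q\cos\theta$ and $q(\cos^2\theta-\sin\theta)$ are bounded. The two trigonometric factors have no common zero, so $q$ is bounded on $K$. The function
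\[
M(\theta):=\sup\{q:(\cos\theta,\sin\theta,q)\in K\}
\]
is then finite and semialgebraic in $(\cos\theta,\sin\theta)$, with $M(0)\ge1$. Invariance gives $M(\theta)=M(0)e^{\sin\theta}$. This would make the exponential function semialgebraic on $[-1,1]$, which is false.

For the Lorenz system, $p^\trn f(p)=O(|p|^2)$, so all solutions exist on $\R$. Suppose $p_1\in\cO$, and use the coordinates $p_1$, $a:=p_2-p_1$, and $e:=p_3-\rho+1$. Since $\dot p_1=\alpha a$, Lemma~\ref{lm:hull} gives an invariant semialgebraic set $K$ containing the solution, on which $a$ and each of its Lie derivatives are bounded. We have
\begin{align*}
L_fa&=-p_1e-(1+\alpha)a,\\
L_f(p_1e)&=\alpha ae+p_1^2(p_1+a)-\beta p_1e-\beta(\rho-1)p_1 .
\end{align*}
By the first line, $p_1e$ and $L_f(p_1e)$ are bounded on $K$. Where $|p_1|\ge1$, the coordinate $e$ is thus bounded, and the second line is $p_1^3+O(p_1^2)$. Hence $p_1$ is bounded on $K$, and then the second line shows that $ae$ is bounded too. Altogether,
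\[
|p_1|+|a|\le\frac{\mathrm{const}}{1+|e|}\qquad\text{on }K,
\]
so $K$ has finite volume. The time-$t$ flow maps $K$ onto itself and multiplies volume by $\exp(-(\alpha+1+\beta)t)$. Therefore $K$ is a null set, and a semialgebraic null set in $\R^3$ lies on an algebraic surface. \qed

\subsection{Proof of Theorem~\ref{thm:entire}}\label{sec:pf_entire}

Write $\sF=\sF_{\Sigma,\xi}$. Responses to polynomial inputs are real-analytic on $\R$, so they are entire exactly when their Taylor series at $0$ have infinite radius of convergence.

\paragraph{A dichotomy in each degree.} Fix $m$, and let $a_k(\theta)$ be the $k$th Taylor coefficient of the response to $\sum_{i\le m}\theta_it^i$. By Cauchy's existence theorem with parameters, the $a_k$ are holomorphic on the domain
\[
\{\theta\in\mathbb C^{m+1}:|b|\,|\operatorname{Im}\theta_0|<\pi/2\},
\]
and the plurisubharmonic functions $v_k:=\frac1k\log|a_k|$ are locally uniformly bounded above there. (We discard any $a_k$ that vanish identically.)

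We use the following standard facts \citep{BT,GZ}. Such a sequence either tends to $-\infty$ locally uniformly, or has a subsequence that converges in $L^1_{\rm loc}$ to a plurisubharmonic function $v\not\equiv-\infty$. In the second case, the upper limit of the subsequence equals $v$, and is finite, outside a pluripolar set. A pluripolar set meets $\R^{m+1}$ in a Lebesgue null set.

The response is entire precisely when $v_k(\theta)\to-\infty$. So the inputs of degree at most $m$ with entire response form either a null set or all of $\R^{m+1}$. If the conclusion of the theorem fails, the latter occurs for infinitely many $m$, and then every polynomial input has an entire response. We assume this and show that $\sF$ is constant.

\paragraph{Rescaling time.} Fix a real polynomial $u$ of degree $m\ge1$, and let $X(s,\lambda)$ solve
\[
\partial_sX=\lambda\,\sigma^{(n)}(AX+bu(s)),\qquad X(0,\lambda)=\xi .
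\]
Expand $c^\trn X(s,\lambda)=\sum_j\alpha_j(\lambda)s^j$. Each $\alpha_j(\lambda)=\sum_k\alpha_{jk}\lambda^k$ is a polynomial. For real $\lambda\ne0$, we have $c^\trn X(s,\lambda)=y_\lambda(\lambda s)$, where $y_\lambda$ is the response to $u(t/\lambda)$. This function of $s$ is entire by assumption.

We need a continuation estimate. Let $\Gamma$ be a path of length $\ell$ from $0$ in the complex $s$-plane, along which every coordinate of $A\xi+bu(s)$ stays at distance at least $\delta\in(0,1]$ from the poles of $\tanh$. At distance at least $\delta/2$ from the poles, $|\tanh|=O(1/\delta)$. So $|X-\xi|=O(|\lambda|\ell/\delta)$ for as long as $|A(X-\xi)|\le\delta/2$. It follows that, for a constant $c_0>0$ depending only on the net, $X$ continues along $\Gamma$, holomorphically in $\lambda$, and
\begin{equation}\label{eq:cont}
|X-\xi|\le1\qquad\text{for all complex }\lambda\text{ with }|\lambda|\le c_0\delta^2/\ell .
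\end{equation}

\paragraph{Large circles.} For $|s|\le2r$, the coordinates of $A\xi+bu(s)$ come within distance $1$ of only $O(r^m)$ poles. These poles have $O(r^m)$ preimages under the nonconstant coordinates. We can thus choose $\rho\in[r,2r]$ at distance at least $\mathrm{const}\cdot r^{1-m}$ from the moduli of all these preimages. Factoring the difference between a nonconstant coordinate and a pole into $m$ linear factors shows that it has modulus at least $\rho^{-m^2}$ on $|s|=\rho$, provided $r$ is large. Coordinates that are constant, or are evaluated at real $s$, are real and so are at distance at least $\pi/2$ from the poles.

Consequently, \eqref{eq:cont} applies to the segment $[0,\rho]$ followed by the circle $|s|=\rho$, for all $|\lambda|\le\rho^{-\gamma}$, where $\gamma:=2m^2+2$. For real $\lambda$ in this disc, the output is entire, so
\[
\alpha_j(\lambda)=\frac1{2\pi i}\int_{|s|=\rho}c^\trn X(s,\lambda)\,s^{-j-1}\,ds .
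\]
Both sides are holomorphic in $\lambda$, so the formula holds on the whole disc. There $|\alpha_j(\lambda)|\le|c|(|\xi|+1)\rho^{-j}$, and Cauchy's estimate in $\lambda$ gives
\[
|\alpha_{jk}|\le|c|(|\xi|+1)\,\rho^{\gamma k-j}.
\]
Letting $r\to\infty$, we find that $\alpha_{jk}=0$ for $j>\gamma k$.

\paragraph{Independence of the input.} Let $Y_k(s)$ be the coefficient of $\lambda^k$ in $c^\trn X(s,\lambda)$. It is real-analytic on $\R$ with Taylor series $\sum_j\alpha_{jk}s^j$, so we have just shown that it is a polynomial. Applying \eqref{eq:cont} to the real segment from $0$ to $s$, with $\delta=1$, gives
\[
|Y_k(s)|\le|c|(|\xi|+1)(|s|/c_0)^k\qquad\text{for all }s\in\R .
\]
Hence $Y_k(s)=\alpha_{kk}s^k$, and $y_\lambda(t)=\sum_k\alpha_{kk}t^k$ does not depend on $\lambda$.

Gr\"onwall's inequality gives $\|\sF u_1-\sF u_2\|_\infty\le|b||c|e^{\|A\|T}\|u_1-u_2\|_{L^1[0,T]}$. Comparing $\lambda=1$ with $\lambda\to\infty$, we see that $\sF u$ equals the response to the constant input $u(0)$. In particular, $\sF u=\sF0$ for every polynomial $u$ with $u(0)=0$. These polynomials are dense in $L^1[0,T]$, so $\sF$ is constant. \qed

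\end{document}
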